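# Learning Relative Similarity from Adversarial Streams: The Label Complexity of the Pull-Push Loss

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An active online similarity learner predicts which of two candidates is closer to an anchor, and pays for each label it sees. Margin-based learners have mistake bounds on arbitrary streams, but may query a constant fraction of the labels. We determine, up to logarithmic factors, how many labels are needed to compete with the best Mahalanobis metric in $\mathbb R^d$ on bounded, adversarially labeled streams. The benchmark is the pull-push loss of metric learning: the triplet hinge loss plus $\mu\in(0,1]$ times the squared distance of the similar pair.

We give two algorithms, with guarantees in expectation. (i) PPAS takes $O(d^2)$ time per round and queries $O(d\mu^{-2}\log T)$ labels in $T$ rounds. Its mistakes exceed the loss of any metric of polynomially bounded trace by at most the same order. (ii) EWAS competes within a factor $1+\epsilon$ and an additive $\tilde O(d^2)$, using $\tilde O(d^{3/2}/(\mu\sqrt\epsilon))$ labels.

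For large enough $d$ and $T$, the first rate is optimal up to constants when $\mu\ge d^{-1/2}$. For fixed $\epsilon$, the second is optimal up to logarithms when $e^{-cd}\le\mu\le d^{-1/2}$, where $c>0$ is a small constant. Without the positive semi-definite constraint, $\Omega(d^2\log T)$ labels are necessary even for $\mu=1$.

**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**Keywords:** Metric Learning, Active Learning, Online Learning, Label Complexity

## 1. INTRODUCTION

Retrieval, ranking and nearest-neighbor classification all depend on a good measure of similarity. A convenient way to learn one is from triplets: an annotator sees an anchor and two candidates, and says which candidate is closer. The two standard models are the Mahalanobis metric [23], given by a Positive Semi-Definite (PSD) matrix, and the bilinear similarity [6], which drops the PSD constraint. Both have order $d^2$ parameters.

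Hao, Zhao, Hoi and Miao [13] proposed to learn from a stream of triplets while querying only some of the labels. They give hinge-loss mistake bounds on arbitrary streams. Their label count, however, is expressed only as $\sum_t\mathbb E[\delta/(\delta+|p_t|)]$, where $p_t$ is the learner's own margin. For fixed $\delta$ this can be linear in $T$. For example, if one labeled triplet is repeated forever, the Passive-Aggressive margin never exceeds 1. This leaves open how many labels a mistake bound actually requires.

For the hinge loss alone, polynomially many labels can be necessary (Section 3.4). But metric learning objectives often contain a second term, which pulls similar pairs together [23]. We show that giving this term a weight $\mu>0$ makes the label complexity logarithmic in $T$, with no distributional assumption and no noise model. Up to logarithmic factors, and in the parameter range of Theorem 3, the label complexity is

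$$\frac d\mu\,\min\Big\{\frac1\mu,\ \sqrt d\Big\}.$$

The two rates are attained by (i) PPAS: Pull-Push Active Similarity learning, and (ii) EWAS: Exponentially-Weighted Active Similarity learning. For constant $\mu$, the number of labels grows only as the square root of the number of parameters. We prove that this saving is lost when the PSD constraint is dropped.

Section 2 reviews earlier work. Section 3 presents the algorithms and the main theorems. Section 4 applies them to finite databases and to bilinear similarities, and Section 5 concludes. The main proofs are in the appendix.

## 2. RELATED WORK

Our results draw on two lines of research, similarity learning and active learning.

In similarity learning, the sum of a pull term and a triplet hinge loss is the large margin nearest neighbor (LMNN) objective of Weinberger and Saul [23]. Bar-Hillel et al. [1] use the inverse covariance of similar pairs as a metric, and the pull step of PPAS is a sampled form of that idea. Rank-one updates to the inverse of the metric come from LogDet metric learning [10, 16]. Passive sample complexity is studied in [17]. Active triplet selection by information criteria appears in [22, 24], and Kumar and Dasgupta [18] analyze learners that synthesize their own triplets. These works do not bound the labels needed on an adversarial stream.

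In active learning, the query rule of [13] is due to Cesa-Bianchi, Gentile and Zaniboni [4]. Polylogarithmic label bounds are known when the labels follow a well-specified noise model with a gap [3, 11, 21]. For triplets, those bounds scale at least with the $d^2$ parameters. For arbitrary labels, prediction with $Q$ queries has minimax regret proportional to $T/\sqrt Q$ [5]. Castro et al. [2] retain worst-case regret and use about $\sqrt T$ labels when one expert is best by a gap.

The closest technique is sampling by online leverage scores, analyzed through a determinant by Cohen, Musco and Pachocki [8]. It underlies online active regression [7], where the label count is at least linear in the number of parameters. Our rule samples by the smaller of two leverage scores in $\mathbb R^d$, and subtracts a rank-one term after a mistake. Positivity of the resulting matrix then gives the mistake bound. Our lower bound combines the star configurations of [9, 12] with phases of geometrically growing weight, as in [8]. Its new ingredient is a PSD realization of many independent stars with a small pull term.

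## 3. ACTIVE ONLINE LEARNING OF RELATIVE SIMILARITY FROM ADVERSARIAL STREAMS

We first fix the protocol and the benchmark, then describe the algorithms and their guarantees.

### 3.1 Problem Formulation

Round $t$ presents a triplet $(x_t,x_t^1,x_t^2)$. The learner uses only the differences $u_t^i=x_t-x_t^i\in\mathbb R^d$, and we assume $\|u_t^i\|\le1$ throughout. The label $y_t$ is $+1$ if the first candidate is more similar to $x_t$, and $-1$ otherwise. We write $u_t^+$ for the difference vector of the preferred candidate and $u_t^-$ for the other.

The learner predicts $\hat y_t$ and then decides whether to query $y_t$. Let $m_t=\mathbb I(\hat y_t\ne y_t)$, let $Z_t$ indicate a query, and let $Q=\sum_{t\le T}Z_t$. Mistakes count on all rounds.

The triplet and its label may depend on the entire past, but are fixed before the learner's random choices in that round. A stream fixed in advance is called *oblivious*. Our bounds hold for each nonrandom comparator $M$, so on an oblivious stream $M$ may be chosen in hindsight.

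For a symmetric matrix $M$, write $M[u]=u^\top Mu$. Define the score and the hinge loss by

$$\Delta_t(M)=M[u_t^2]-M[u_t^1],\qquad \ell_t(M)=\big[1-y_t\Delta_t(M)\big]_+=\big[1+M[u_t^+]-M[u_t^-]\big]_+ .$$

For $0<\mu\le1$, the *pull-push loss* is

$$L_\mu(M)=\sum_{t=1}^T\big(\ell_t(M)+\mu M[u_t^+]\big).\tag{1}$$

This is the per-triplet form of the LMNN objective. LMNN charges each similar pair once, so a pair shared by many triplets corresponds to a small $\mu$.

### 3.2 PPAS: Pull-Push Active Similarity learning

PPAS maintains a $d\times d$ matrix $A_t\succ0$ and predicts with the metric $A_t^{-1}$. Given a step size $\tau$, it queries with probability

$$q_t=\min\{1,s_t/\tau\},\qquad s_t=\min\big\{A_t^{-1}[u_t^1],\,A_t^{-1}[u_t^2]\big\}.\tag{2}$$

Thus a label is likely to be skipped when the nearer candidate is very near. The gap between the two distances plays no role.

Let $\bar u=u/\sqrt{A_t^{-1}[u]}$. After a query, the update is

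$$A_{t+1}=A_t+\tau\Big((\mu+\chi_t)\,\bar u_t^+\bar u_t^{+\top}-\chi_t\,\bar u_t^-\bar u_t^{-\top}\Big),\tag{3}$$

where $\chi_t\in\{0,1\}$ switches the push step on. A query requires $s_t>0$, so both normalized vectors are defined. Without a query, $A_{t+1}=A_t$.

> **Algorithm 1: PPAS**
>
> **Input:** $\mu\in(0,1]$, $\rho>0$. **Initialize:** $A_1=\rho I$, $\tau=\mu/4$.
>
> For $t=1,2,\dots$:
> 1. Predict $\hat y_t=+1$ if $A_t^{-1}[u_t^1]\le A_t^{-1}[u_t^2]$, and $\hat y_t=-1$ otherwise.
> 2. With probability $q_t$, query $y_t$ and apply (3) with $\chi_t=m_t$.

By the Sherman–Morrison formula, a round takes $O(d^2)$ arithmetic operations. The horizon need not be known.

### 3.3 EWAS: Exponentially-Weighted Active Similarity learning

A query raises $\ln\det A_t$ by order $\tau\mu$, while a push step can lower it by order $\tau^2$. This is why PPAS takes $\tau$ of order $\mu$.

EWAS allows a larger step by limiting the number of push steps. Rounds with a high query probability are delegated to exponential weights over

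$$\mathcal K=\{M\succeq0:\operatorname{Tr}M\le B\}.$$

This second learner uses only labels that rule (2) has already requested. Below, $\operatorname{clip}$ denotes projection onto $[-1,1]$, and

$$\Lambda=1+d(d+1)\ln\big(T(1+B)\big),\qquad K=\lceil2\Lambda/\epsilon\rceil .$$

> **Algorithm 2: EWAS**
>
> **Input:** $\mu,\epsilon\in(0,1]$, $B\ge1$, $T\ge2$.
>
> **Initialize:** $\rho=1/B$, $A_1=\rho I$, $\tau=\sqrt{d/K}$, $\theta=1$, and $\pi$ uniform on $\mathcal K$.
>
> For $t=1,\dots,T$:
> 1. If $q_t<\theta$, the round is *ordinary*. Predict as in PPAS, and let $\chi_t=m_t$.
> 2. Otherwise the round is *delegated*. Draw $M'\sim\pi$, predict $+1$ with probability $\frac12(1+\operatorname{clip}\Delta_t(M'))$, and let $\chi_t=0$.
> 3. Draw $U_t$ uniformly from $[0,1)$. If $U_t<q_t$, query $y_t$ and apply (3).
> 4. If the round is delegated and $U_t<\theta$, multiply $\pi$ by $e^{-\ell_t(\cdot)/2}$ and normalize.
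> 5. If the current epoch now contains $K$ queried rounds with $\chi_t=1$, start a new epoch: halve $\theta$ and reset $\pi$ to uniform. The matrix $A_{t+1}$ is kept.

**Remark.** The density $\pi$ is log-concave, so it can be sampled within total variation $1/T$ in time polynomial in $d,B,T$ [19]. Doing so adds at most 1 to the mistake bound below.

### 3.4 Theoretical Analysis

We begin with PPAS, whose mistake bound has leading constant 1.

**THEOREM 1.** *Run PPAS on any stream. For every $T$,*

$$\mathbb E[Q]\le N:=\frac9{\mu^2}\ln\det\Big(I+\frac2\rho\,\mathbb E\sum_{t=1}^Tu_t^+u_t^{+\top}\Big)\le\frac{9d}{\mu^2}\ln\Big(1+\frac{2T}{\rho d}\Big),$$

*and for every $M\succeq0$,*

$$\mathbb E\sum_{t=1}^Tm_t\le\mathbb E\,L_\mu(M)+\rho\operatorname{Tr}M+N .$$

**Remark.** With $\rho=1/B$, a trace bound $B$ enters only logarithmically. The quantity $N$ depends only on the similar pairs. If their differences lie in a fixed subspace of dimension $k$, then $k$ replaces $d$.

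The next theorem gives fewer labels when $\mu$ is well below $d^{-1/2}$.

**THEOREM 2.** *Run EWAS on any stream of length $T$. For every $M\succeq0$ with $\operatorname{Tr}M\le B$,*

$$\mathbb E\sum_{t=1}^Tm_t\le(1+\epsilon)\,\mathbb E\,L_\mu(M)+2\Lambda+2,\qquad \mathbb E[Q]=O\Big(\frac{d^{3/2}}{\mu\sqrt\epsilon}\log^{3/2}(BT)\Big).$$

The lower bound applies to a much weaker guarantee. Fix $C\ge1$, and call a learner *$C$-competitive* with a class of comparators if

$$\mathbb E\sum_{t=1}^Tm_t\le C\,L_\mu(M)+\sqrt T\tag{4}$$

on every oblivious stream of length $T$, for every $M$ in the class. The learner may be randomized and computationally unbounded, and may know $T$.

**THEOREM 3.** *For every $C\ge1$ there is $c>0$ with the following property. Let $0<\mu\le1$ and $\lambda=\ln\big(2+1/(\mu\sqrt d)\big)$. Assume $d\ge40\lambda$ and $T\ge(1000\,Cd^2/\mu^2)^4$.*

*(a) If a learner is $C$-competitive with the PSD matrices of trace at most $d^2$, then on some oblivious stream*

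$$\mathbb E[Q]\ge c\,\frac d\mu\min\Big\{\frac1\mu,\sqrt d\Big\}\frac{\ln T}{\lambda^2}.$$

*(b) If it is $C$-competitive with all symmetric matrices that have entries in $[-1,1]$ and satisfy $M[u_t^i]\ge0$ on the stream, then $\mathbb E[Q]\ge c\,d^2\ln T$ on some oblivious stream.*

**Remark (the optimal rate).** Take $C=2$ and the assumptions of Theorem 3. Then PPAS with $\rho=1/d$, and EWAS with $\epsilon=1$ and $B=d^2$, both have additive terms below $\sqrt T$. The least worst-case expected number of labels for the class in (a) is therefore:

| Pull weight | Label complexity |
|---|---|
| $d^{-1/2}\le\mu\le1$ | $\Theta(d\mu^{-2}\log T)$ |
| $\mu<d^{-1/2}$ | $d^{3/2}/\mu$, up to factors polylogarithmic in $T$ |

**Remark (the pull term is needed).** A learner that satisfies (4) with the hinge loss alone satisfies it for every $\mu$. Taking $d=\lceil6\ln T\rceil$ and $\mu=\sqrt{1000C}\,d\,T^{-1/8}$ shows that it needs $T^{1/8-o(1)}$ labels.

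## 4. APPLICATIONS

We apply Theorem 1 to two settings considered in [13], and then compare with random querying.

### 4.1 Finite Databases

Suppose the triplets come from a database of $n$ items, with no features. Given a partition of the items into classes, call a labeled triplet *consistent* if the anchor shares a class with the preferred candidate and not with the other.

**COROLLARY 1.** *On any oblivious stream, let $V$ be the least number of inconsistent triplets over all partitions, with any number of classes. Let $N'=9n\mu^{-2}\ln(1+2T/n)$. Then PPAS with $\rho=1$ queries at most $N'$ labels and makes at most $(2+\mu)V+n+N'$ mistakes, in expectation.*

PROOF. Represent item $i$ by $e_i/\sqrt2\in\mathbb R^n$. Let $M_{ij}=1$ if $i$ and $j$ share a class, and $M_{ij}=0$ otherwise. Then $M\succeq0$ and $\operatorname{Tr}M=n$. Also, $M[u]$ is 0 within a class and 1 across classes. A consistent triplet has loss 0, and any other has loss at most $2+\mu$. Apply Theorem 1. □

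For fixed $\mu$, the number of labels is thus $O(n\log T)$, although there are order $n^3$ triplets.

### 4.2 Bilinear Similarity

In the bilinear model of [6, 13], put $v_t=x_t^1-x_t^2$. The hinge loss of a matrix $W$ is $H(W)=\sum_t[1-y_tx_t^\top Wv_t]_+$. Let $S_x=I+\sum_tx_tx_t^\top$ and $S_v=I+\sum_tv_tv_t^\top$, and let $\|\cdot\|_*$ denote the trace norm.

**COROLLARY 2.** *Consider an oblivious stream with $\|x_t\|,\|v_t\|\le1$. Run PPAS with $\rho=\mu/2$ on $u_t^1=\frac12(x_t,-v_t)$ and $u_t^2=\frac12(x_t,v_t)$. Then $\mathbb E[Q]\le N'':=18d\mu^{-2}\ln(1+4T/\mu)$, and for every $W\in\mathbb R^{d\times d}$,*

$$\mathbb E\sum_tm_t\le H(W)+\mu\,\big\|S_x^{1/2}WS_v^{1/2}\big\|_*+N''.$$

PROOF. Take a singular value decomposition $S_x^{1/2}WS_v^{1/2}=U\Sigma V^\top$. Put $F=\Sigma^{1/2}U^\top S_x^{-1/2}$ and $G=\Sigma^{1/2}V^\top S_v^{-1/2}$, so that $F^\top G=W$. Define $M[(\xi,\zeta)]=\|F\xi+G\zeta\|^2$. Then $\Delta_t(M)=x_t^\top Wv_t$ and $M[u_t^+]\le\frac12(\|Fx_t\|^2+\|Gv_t\|^2)$. Hence

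$$\mu\sum_tM[u_t^+]+\rho\operatorname{Tr}M\le\tfrac\mu2\operatorname{Tr}\big(FS_xF^\top+GS_vG^\top\big)=\mu\operatorname{Tr}\Sigma .$$

Apply Theorem 1 in dimension $2d$. □

Lifting a matrix to a PSD block matrix is a standard device (see, e.g., [15]). The resulting penalty is a weighted trace norm [20]. It typically grows linearly in $T$, so the corollary trades error rate against labels.

### 4.3 Comparison with Random Querying

Query times that are chosen independently of the stream cannot give such guarantees.

**PROPOSITION 1.** *Let $d=3$ and $R\ge1$. Suppose a learner chooses its query times independently of the stream. Suppose also that it makes at most $R$ expected mistakes whenever some PSD matrix of trace 2 has zero loss. Then $\mathbb E[Q]\ge\frac12\lfloor T/\lceil5R\rceil\rfloor$.*

PROOF. Divide time into windows of length $\lceil5R\rceil$. If the bound fails, some window has no query with probability above $1/2$. Fill that window with $(u^1,u^2)=(e_1,e_2)$, all copies sharing one uniformly random label. Fill the other rounds with $(0,e_3)$, labeled $+1$. A diagonal PSD matrix of trace 2 has zero loss, but the learner makes at least $5R/4$ expected mistakes. □

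With $\mu=\rho=1$, PPAS makes $O(\log T)$ expected mistakes and queries on all such zero-loss streams. Random querying needs $\Omega(T/\log T)$ labels to match that mistake bound.

## 5. CONCLUSIONS

We have determined, up to logarithmic factors and in the range of Theorem 3, the number of labels needed to compete with the best Mahalanobis metric under the pull-push loss. For $\mu\ge d^{-1/2}$, an algorithm with $O(d^2)$ time per round is optimal up to constants.

Three questions remain. First, the bounds for $\mu<d^{-1/2}$ differ by logarithmic factors. Second, we do not know whether the rate $d^{3/2}/\mu$ can be attained without log-concave sampling. Third, our guarantees hold in expectation and we have run no experiments, so the variability and practical accuracy of PPAS remain to be studied.

## Appendix

### Theoretical Analysis on PPAS

The first lemma covers both algorithms. Let $\mathbb E_t$ denote expectation given the past, the current triplet and its label. Both $q_t$ and $\chi_t$ are determined by this information, whether or not the learner observes $\chi_t$. Moreover, $\chi_t=1$ implies $s_t=A_t^{-1}[u_t^-]$.

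Put $w_t=\min\{1,\tau/s_t\}$, with $w_t=1$ if $s_t=0$. Then $\tau q_t=w_ts_t$.

**LEMMA 1.** *Let $0<\tau\le1/2$. Then $A_t\succ0$ for all $t$, and the following hold.*

*(a) On a queried round, $\det A_{t+1}\ge(1+\tau\mu+\tau\chi_t)(1-\tau\chi_t)\det A_t$.*

*(b) We have*

$$\mathbb E\ln\det(A_{T+1}/\rho)\le\ln\det\Big(I+\frac2\rho\,\mathbb E\sum_tu_t^+u_t^{+\top}\Big)\le d\ln\Big(1+\frac{2T}{\rho d}\Big).$$

*(c) For every $M\succeq0$,*

$$\mathbb E\sum_tw_t\chi_t\le\rho\operatorname{Tr}M+\mathbb E\sum_t\big(\chi_t\ell_t(M)+\mu M[u_t^+]\big).$$

PROOF. On a queried round, let $A'=A_t+\tau(\mu+\chi_t)\bar u_t^+\bar u_t^{+\top}$. Since $A_t^{-1}[\bar u_t^+]=1$, we have $\det A'=(1+\tau\mu+\tau\chi_t)\det A_t$. Since $A'\succeq A_t$, we have $(A')^{-1}[\bar u_t^-]\le1$. Therefore

$$A_{t+1}=A'-\tau\chi_t\bar u_t^-\bar u_t^{-\top}\succeq(1-\tau)A'\succ0,\qquad\det A_{t+1}\ge(1-\tau\chi_t)\det A'.$$

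This proves positivity and (a). Also $A_{t+1}\preceq(1+2\tau)A_t$, so all expectations below are finite.

Next we claim that

$$\mathbb E_tA_{t+1}-A_t\preceq w_t\Big((\mu+\chi_t)u_t^+u_t^{+\top}-\chi_tu_t^-u_t^{-\top}\Big).\tag{5}$$

For $s_t>0$, this follows from (3), the identity $\tau q_t=w_ts_t$, and

$$s_t\bar u_t^+\bar u_t^{+\top}\preceq u_t^+u_t^{+\top},\qquad\chi_ts_t\bar u_t^-\bar u_t^{-\top}=\chi_tu_t^-u_t^{-\top}.$$

For $s_t=0$, the left side of (5) is zero and $\chi_tu_t^-=0$, so the claim holds as well.

Summing (5) gives $\mathbb EA_{T+1}\preceq\rho I+2\,\mathbb E\sum_tu_t^+u_t^{+\top}$. The first inequality of (b) follows because $\ln\det$ is concave and monotone. The second is the AM–GM inequality for the eigenvalues.

For (c), take the inner product of (5) with $M$. Since $M[u_t^+]-M[u_t^-]\le\ell_t(M)-1$ and $w_t\le1$,

$$\mathbb E_t\operatorname{Tr}(MA_{t+1})-\operatorname{Tr}(MA_t)\le\mu M[u_t^+]+\chi_t\ell_t(M)-w_t\chi_t .$$

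Sum over $t$, take expectations, and use $\operatorname{Tr}(MA_{T+1})\ge0$. □

PROOF OF THEOREM 1. With $\tau=\mu/4$, Lemma 1(a) shows that each query multiplies the determinant by at least

$$1+\tau\mu-\tau^2(1+\mu)\ge1+\mu^2/8 .$$

Since $\ln(1+\mu^2/8)\ge\mu^2/9$, every run satisfies $Q\le9\mu^{-2}\ln\det(A_{T+1}/\rho)$. Lemma 1(b) gives the label bound.

If $w_t<1$, then $q_t=1$. Hence $m_t\le w_tm_t+Z_t$ on every round. Lemma 1(c) with $\chi_t=m_t$ gives the mistake bound. □

### Theoretical Analysis on EWAS

Let $\pi_t$ and $\theta_t$ be the values of $\pi$ and $\theta$ at the start of round $t$. On a delegated round, the conditional probability of a mistake is

$$p_t=\mathbb E_{M'\sim\pi_t}\tfrac12\big(1-y_t\operatorname{clip}\Delta_t(M')\big)=\mathbb E_{M'\sim\pi_t}\min\{1,\ell_t(M')/2\}.$$

The next lemma is the usual volume argument for continuous exponential weights [14].

**LEMMA 2.** *Let $S$ be the set of rounds of one epoch in which step 4 updates $\pi$. For every $M\in\mathcal K$,*

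$$\sum_{t\in S}p_t\le\sum_{t\in S}\ell_t(M)+\Lambda .$$

PROOF. Since $e^{-z}\le1-z/2$ on $[0,1]$, the normalizing factor in round $t\in S$ is at most $1-p_t/2\le e^{-p_t/2}$. The product of these factors is the uniform average of $\exp(-\frac12\sum_S\ell_t)$ over $\mathcal K$. That average is therefore at most $\exp(-\frac12\sum_Sp_t)$.

Let $\beta=1/(T(1+B))$. The set $(1-\beta)M+\beta\mathcal K\subseteq\mathcal K$ has relative volume $\beta^{d(d+1)/2}$. Each $\ell_t$ is convex and at most $1+B$ on $\mathcal K$. So on this set, $\sum_S\ell_t\le\sum_S\ell_t(M)+1$. The average is thus at least

$$\beta^{d(d+1)/2}\exp\Big(-\tfrac12\sum_S\ell_t(M)-\tfrac12\Big).$$

Comparing the two bounds proves the lemma. □

PROOF OF THEOREM 2. Since $K\ge2\Lambda\ge4d$, we have $\tau\le1/2$, and Lemma 1 applies.

*Ordinary rounds.* Let $E=\mathbb E\sum_t\chi_t$ be the expected number of mistakes on ordinary rounds. On these rounds $q_t<1$, so $w_t=1$. As $\rho\operatorname{Tr}M\le1$, Lemma 1(c) gives

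$$E\le1+\mathbb E\sum_{t\text{ ordinary}}\ell_t(M)+\mu\,\mathbb E\sum_tM[u_t^+].\tag{6}$$

*Number of epochs.* Let $J$ be the number of completed epochs. Epoch $j\ge0$ has $\theta=2^{-j}$, so

$$K(2^J-1)\le\sum_tZ_t\chi_t/\theta_t .$$

Whenever $\chi_t=1$, we have $\mathbb E_tZ_t=q_t<\theta_t$. Therefore

$$\mathbb E\,2^J\le1+E/K.\tag{7}$$

*Delegated rounds.* Let $Y_t$ indicate that step 4 updates $\pi$ in round $t$. Multiply Lemma 2 for epoch $j$ by $2^j$ and sum over $j\le J$:

$$\sum_t\frac{Y_t}{\theta_t}p_t\le\sum_t\frac{Y_t}{\theta_t}\ell_t(M)+2^{J+1}\Lambda .$$

On a delegated round $\mathbb E_tY_t=\theta_t$, and on an ordinary round $Y_t=0$. Taking expectations, and using (7) and $2\Lambda/K\le\epsilon$, gives

$$\mathbb E\sum_{t\text{ delegated}}m_t\le\mathbb E\sum_{t\text{ delegated}}\ell_t(M)+2\Lambda+\epsilon E .$$

Adding $E$ and applying (6) proves the mistake bound.

*Labels.* Note that

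$$(1+\tau+\tau\mu)(1-\tau)=(1-\tau^2)\Big(1+\frac{\tau\mu}{1+\tau}\Big).$$

We use $\ln(1+z)\ge z/(1+z)$ and $\ln(1-\tau^2)\ge-2\tau^2$. By Lemma 1(a), each query then changes $\ln\det A_t$ by at least $\tau\mu/2-2\tau^2\chi_t$. At most $K(J+1)$ queried rounds have $\chi_t=1$. Hence

$$Q\le\frac2{\tau\mu}\ln\det(A_{T+1}/\rho)+\frac{4\tau K}\mu(J+1).$$

By (7) and Jensen's inequality, $\mathbb EJ\le\log_2(1+T)$. Since $d/\tau=\tau K=\sqrt{dK}$, Lemma 1(b) yields

$$\mathbb E[Q]\le\frac{\sqrt{dK}}\mu\Big(2\ln(1+2BT)+4+4\log_2(1+T)\Big).$$

Substituting $K=O(d^2\log(BT)/\epsilon)$ completes the proof. □

### Theoretical Analysis on the Lower Bound

A *$(k,n)$-family*, with $n\ge2$, consists of $k$ groups, each containing $n$ unlabeled triplets. A triplet is specified by a pair $(u^1,u^2)$ in the unit ball. A vector $\sigma\in[n]^k$ labels triplet $j$ of group $g$ with $-1$ if $j=\sigma_g$, and with $+1$ otherwise.

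The family is *hard* if, for each $\sigma$, the comparator class contains a matrix $M_\sigma$ such that every triplet of the family satisfies:

- (H1) The hinge loss of $M_\sigma$ is 0 under the label given by $\sigma$, and at most 8 under the opposite label.
- (H2) $0\le\mu M_\sigma[u^i]\le1$ for $i=1,2$. Under the label given by $\sigma$, also $\mu M_\sigma[u^+]\le1/(12Cn)$.

**LEMMA 3.** *Suppose a hard $(k,n)$-family exists. Let $\omega=\lceil108Cn\rceil+1$ and $T\ge(4kn\omega)^4$. Then every $C$-competitive learner has*

$$\mathbb E[Q]\ge\frac{kn\ln T}{32\ln\omega}$$

*on some oblivious stream.*

PROOF. Use $P=\lceil\ln T/(4\ln\omega)\rceil$ phases. In phase $l=1,\dots,P$, draw an independent uniform $\sigma^l$. Present every triplet of the family $R_l=\lceil\sqrt T\rceil\omega^l$ times, in a fixed order, labeled by $\sigma^l$. The total length is at most

$$2knR_P\le4kn\omega\,T^{3/4}\le T .$$

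After any phase $l$, the stream can be padded to length $T$ at no loss to $M_{\sigma^l}$. Indeed, take a triplet labeled by $\sigma^l$ and replace $u^+$ by 0. Its loss is zero, because (H1) and (H2) give $M_{\sigma^l}[u^-]\ge1$. The full stream is padded after phase $P$. Let $X_l$ and $Q_l$ be the numbers of mistakes and queries in phase $l$.

*Each phase has few mistakes.* Consider the stream that is padded after phase $l$. The learner behaves identically on it and on the full stream through phase $l$. The loss of $M_{\sigma^l}$ on it is at most

$$\frac{knR_l}{12Cn}+9kn\sum_{l'<l}R_{l'}\le\frac{kR_l}{12C}+\frac{9knR_l}{\omega-1}\le\frac{kR_l}{6C}.$$

Also $\sqrt T\le kR_l/12$. Applying (4) and averaging over the stream gives

$$\mathbb EX_l\le kR_l/4.\tag{8}$$

*Few mistakes require many queries.* Fix a group $g$. Condition on the learner's randomness and on all hidden indices except $\sigma^l_g$. Define the *null run* by answering $+1$ to every query in group $g$ during phase $l$. If $\sigma_g^l=j$, the actual run agrees with the null run until triplet $j$ of this group is first queried in this phase. Let $b$ be the number of distinct triplets of the group that the null run queries in the phase.

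Suppose $b\ge n/2$. If $\sigma_g^l$ is the $i$-th distinct triplet queried, the actual run makes at least $i$ queries in the group. If $\sigma_g^l$ is never queried, it makes at least $b$. The average over $\sigma_g^l$ is at least $b/2\ge n/4$.

Suppose instead $b<n/2$. The set $\mathcal U$ of unqueried triplets has $|\mathcal U|>n/2$, so $|\mathcal U|\ge2$. Let $a_j$ be the number of $-1$ predictions on triplet $j$ in this phase of the null run. If $\sigma_g^l=j\in\mathcal U$, the learner makes at least $R_l-a_j+\sum_{j'\in\mathcal U\setminus\{j\}}a_{j'}$ mistakes in the group. Summing over $j\in\mathcal U$ gives

$$|\mathcal U|R_l+(|\mathcal U|-2)\sum_{j\in\mathcal U}a_j\ge|\mathcal U|R_l .$$

The average over $\sigma_g^l$ is therefore at least $R_l/2$.

Combining the two cases and summing over the groups gives

$$\frac{2\,\mathbb EX_l}{R_l}+\frac{4\,\mathbb EQ_l}n\ge k .$$

With (8), this yields $\mathbb EQ_l\ge kn/8$. Sum over the phases, and fix a realization of the stream that attains at least the average. □

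PROOF OF THEOREM 3. Let $\kappa=1/(168C)$. We construct three hard families, and use $\omega\le109Cn$ throughout.

*Part (a), for $\mu>\kappa$.* Take $k=\lfloor d/2\rfloor$ and $n=2$. Group $g$ consists of $(e_{2g-1},e_{2g})$ and its reversal. Each $\sigma$ prefers the same vector in both triplets of a group. Let $M_\sigma$ be diagonal, with 0 on preferred vectors and 1 on the others.

This family is hard, and $4kn\omega\le1000Cd^2$. Lemma 3 gives $\mathbb E[Q]=\Omega_C(d\ln T)$, which suffices because $\mu>\kappa$.

*Part (a), for $\mu\le\kappa$.* Set

$$r=\min\big\{\lfloor d/2\rfloor,\lfloor(\kappa/\mu)^2\rfloor\big\},\qquad n=\Big\lfloor\frac{2\kappa}{\mu\sqrt r}\Big\rfloor,\qquad h=\lceil16\ln n\rceil,\qquad G=\Big\lfloor\frac d{2(h+1)}\Big\rfloor .$$

Then $r\ge1$ and $n\ge2$. If $r=\lfloor(\kappa/\mu)^2\rfloor$, then $n\le2\sqrt2$, so $n=2$. Otherwise $r\ge d/4$ and $n\le1/(\mu\sqrt d)$. In both cases $\ln n\le\lambda$. It follows that $h+1\le19\lambda$, and since $d\ge40\lambda$, that $G\ge\max\{1,d/(76\lambda)\}$.

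Choose unit vectors $z_1,\dots,z_n\in\mathbb R^h$ with pairwise inner products at most $1/2$. They exist because, by Hoeffding's inequality, two random normalized sign vectors violate this with probability at most $e^{-h/8}\le n^{-2}$. In $\mathbb R^{h+1}$, put

$$v_j=(z_j,1)/\sqrt2,\qquad f_j=\sqrt2\,(-4z_j,3).$$

Then $\|v_j\|=1$ and $\|f_j\|^2=50$. Moreover $\langle f_j,v_j\rangle=-1$, and $\langle f_j,v_{j'}\rangle\in[1,7]$ for $j'\ne j$.

Work in $\mathbb R^r\oplus(\mathbb R^{h+1})^G\subseteq\mathbb R^d$, and let $v_{b,j}$ be $v_j$ placed in block $b$. There are $k=rG$ groups, indexed by $(i,b)\in[r]\times[G]$. Triplet $j$ of group $(i,b)$ is

$$u^1=\tfrac12(e_i,-v_{b,j}),\qquad u^2=\tfrac12(e_i,v_{b,j}).$$

Let $W_\sigma$ be the $r\times G(h+1)$ matrix whose row $i$ equals $f_{\sigma_{(i,b)}}$ on block $b$. With $\alpha^2=7\sqrt r$, define the PSD form

$$M_\sigma[(\xi,\zeta)]=\|\alpha\xi+\alpha^{-1}W_\sigma\zeta\|^2 .$$

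We check the three requirements.

- The score is $M_\sigma[u^2]-M_\sigma[u^1]=\langle f_{\sigma_{(i,b)}},v_j\rangle$. This gives (H1).
- Each entry of $W_\sigma v_{b,j}$ has absolute value at most 7, so $\|W_\sigma v_{b,j}\|\le\alpha^2$. Thus $M_\sigma[u^1]$ and $M_\sigma[u^2]$ are at most $7\sqrt r$. Since $7\mu\sqrt r\le14\kappa/n=1/(12Cn)$, (H2) holds.
- Since $d\ge40\ln2>27$, we have $\operatorname{Tr}M_\sigma=\alpha^2r+50rG/\alpha^2\le(7+\frac{50}7)(d/2)^{3/2}\le d^2$.

We have $4k\le d^2$ and $n\le3/\mu$. Hence $4kn\omega\le1000Cd^2/\mu^2$, and Lemma 3 applies. Finally, $\ln\omega=O_C(\lambda)$ and

$$kn=G\,rn\ge\frac d{76\lambda}\cdot\frac{\kappa\sqrt r}\mu,\qquad\sqrt r\ge\frac\kappa2\min\{\sqrt d,1/\mu\}.$$

This proves (a).

*Part (b).* Take $k=\binom d2$ and $n=2$. For $i<j$, the group consists of the vectors $(e_i-e_j)/\sqrt2$ and $(e_i+e_j)/\sqrt2$, in both orders. Give $M_\sigma$ diagonal entries $1/2$ and off-diagonal entries $\pm1/2$. Its values on these two vectors are $\frac12\mp(M_\sigma)_{ij}$. So the sign can be chosen, separately for each group, to give 0 on the preferred vector and 1 on the other.

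This family is hard, and $4kn\omega\le1000Cd^2$. Lemma 3 gives $\mathbb E[Q]=\Omega_C(d^2\ln T)$. □
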